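# Predictive Distributions for Functional Data with Non-Gaussian Errors: Faster Shrinkage and Gaussian Limits

Claude

*Autonomous unpublished manuscript*

*Abstract:* When a Gaussian process is measured at $m$ random times with Gaussian errors, the conditional distribution of its functional principal component scores, known as the predictive distribution, is Gaussian and shrinks at the root-$m$ rate. The best linear predictor has this rate for every error law with finite variance. We ask how the predictive distribution itself behaves when the errors are not Gaussian. Under one growth condition on the Hellinger modulus of the error density, we determine the exact order of shrinkage. If the trajectories have smoothness $s$ and the squared modulus has order $|v|^\gamma$, the predictive variance has order $m^{-(2s+1)/(\gamma s+1)}$. Shrinkage is faster than root-$m$ exactly when the Fisher information of the errors is infinite. In finite-dimensional models such errors typically lead to non-Gaussian limits of random width. In contrast, for processes equivalent to Brownian motion or its iterated integrals, the predictive distribution is asymptotically Gaussian in the 2-Wasserstein metric, with a non-random covariance, for every error law satisfying the growth condition. For uniform, exponential and gamma errors we also identify the limiting covariance up to one scalar. The results extend to the functional linear model, where they change the optimal sampling design.

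*Key words and phrases:* Functional Principal Components, Hellinger Distance, Irregular Errors, Regeneration, Sparse-to-Dense, Wasserstein Metric.

## 1. Introduction

### 1.1 General setting and background

Longitudinal measurements are often modeled as noisy values of a random trajectory. Let $X$ be a process on $[0,1]$ with mean $\mu$ and covariance $\Gamma(t,t')=\sum_k\lambda_k\phi_k(t)\phi_k(t')$. Functional principal component analysis represents $X^c=X-\mu$ as $\sum_k\xi_k\phi_k$. For a given subject one observes
$$\tilde X_j=X(T_j)+\epsilon_j,\qquad j=1,\dots,m,\tag{1.1}$$
where the errors have mean zero and variance $\sigma^2$. Write $D=(T_j,\tilde X_j)_{j\le m}$ for these data and $\boldsymbol\xi_K=(\xi_1,\dots,\xi_K)^T$.

The approach of Yao et al. (2005) uses the best linear predictor of $\boldsymbol\xi_K$. This predictor and its error covariance given the times are
$$\tilde{\boldsymbol\xi}_K=\Lambda_K\Phi^T\Sigma^{-1}\{\tilde X_j-\mu(T_j)\}_{j\le m},\qquad \Sigma_K=\Lambda_K-\Lambda_K\Phi^T\Sigma^{-1}\Phi\Lambda_K .\tag{1.2}$$
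Here $\Lambda_K=\mathrm{diag}(\lambda_1,\dots,\lambda_K)$, $\Phi_{jk}=\phi_k(T_j)$ and $\Sigma_{jl}=\Gamma(T_j,T_l)+\sigma^2\delta_{jl}$.

Gajardo, Dai and Müller (2021) proposed to report the *predictive distribution* $\mathcal P_K$, the conditional law of $\boldsymbol\xi_K$ given $D$. For a Gaussian process with Gaussian errors it equals $N(\tilde{\boldsymbol\xi}_K,\Sigma_K)$. Under smoothness conditions they showed that $\tilde{\boldsymbol\xi}_K-\boldsymbol\xi_K=O_p(m^{-1/2})$ and $\Sigma_K=O_p(m^{-1})$, and that neither bound needs Gaussianity.

For other errors, however, these bounds describe only the linear predictor. The remark after their Proposition 2 identifies $\Sigma_K$ with the expected conditional covariance of the scores given the times. This requires the conditional expectation to be linear in the data, and in general $\Sigma_K$ is only an upper bound. So the question remains: *how fast does the predictive distribution shrink when the errors are not Gaussian, and what shape does it take?* A basic example is an instrument whose errors are uniform within a known tolerance.

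For Gaussian errors, the orders of the conditional variances are classical (Plaskota, 1996; Ritter, 2000). Gaussian limits for posteriors of functionals in regular models are the subject of semiparametric Bernstein–von Mises theory (Castillo and Rousseau, 2015; Rosa, 2026). For a finite-dimensional parameter and a singular error density, rates are faster and posteriors typically have random, non-Gaussian limits (Ibragimov and Has'minskii, 1981; Ghosal et al., 1995).

The closest infinite-dimensional results concern one-sided errors whose density has a jump, and the associated Poisson boundary model. Building on Korostelev and Tsybakov (1993), Reiß and Selk (2017) obtained the minimax rate $m^{-(s+1/2)/(s+1)}$ for linear functionals over Hölder classes with $s\le1$. Reiß and Schmidt-Hieber (2020a) derived $L^1$ contraction rates for Gaussian priors. Reiß and Schmidt-Hieber (2020b) proved Gaussian limits for the posterior of $\int X$ under histogram and compound Poisson priors, in regimes where the prior washes out. These are statements for a fixed true function. We are not aware of a result giving the order or the limit law of the conditional distribution of a linear functional of a Gaussian process under such errors, even for Brownian motion.

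### 1.2 Innovation and outline

We work with the joint law of the trajectory and the data, as is natural when subjects are sampled from a population. The contributions are (1) matching upper and lower bounds for the shrinkage of predictive distributions, for all smoothness levels and without assuming one-sidedness or any particular type of singularity of the errors; (2) a Gaussian limit with non-random covariance, which requires neither Fisher information nor an expansion of the likelihood; and (3) the dependence of the limiting covariance on the sampling design.

The main difficulty lies in (2). At the resolution of the data, the prior and the likelihood are equally strong, so the prior does not wash out and the conditional law does not factorize. We show that the conditional process nevertheless forgets its past at an exponential rate, uniformly in $m$. The proof adapts Markov chain splitting (Orey, 1971; Nummelin, 1978) and the exchange of two independent copies (van den Berg, 1993). For qualitative stability of conditioned Markov chains, compare van Handel (2009).

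Section 2 treats shrinkage, Section 3 the limiting shape, and Section 4 the functional linear model. Examples and a discussion follow in Sections 5 and 6. All proofs are in the Supplement.

## 2. Shrinkage of Predictive Distributions When Transitioning from Sparse to Dense Sampling

Let $H^r$ denote the $L^2$ Sobolev space of order $r$. We require the following conditions.

**(X1)** The $T_j$ are i.i.d. with a continuous positive density $f$ on $[0,1]$. The process, the times and the errors are independent.

**(X2)** $X$ is Gaussian with continuous paths. For some $r>1/2$, the reproducing kernel Hilbert space $\mathbb H$ of $\Gamma$ is continuously embedded in $H^r[0,1]$. It contains every $\psi\in C_c^\infty(0,1)$, with $\|\psi\|_{\mathbb H}\le C\|\psi\|_{H^r(\mathbb R)}$.

We call $s=r-1/2$ the smoothness of $X$. Condition (X2) corresponds to polynomial eigenvalue decay $\lambda_k\asymp k^{-2r}$, where $\asymp$ means that the ratio is bounded above and away from zero. It holds for Brownian motion with $s=1/2$ and for Matérn processes with smoothness parameter $s$.

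For an error density $g$, the squared Hellinger modulus is
$$h(v)=1-\int\sqrt{g(y)g(y-v)}\,dy .$$

**(E1)** The errors are i.i.d. with mean zero, finite variance and density $g$. There are $c_0>0$ and $\gamma_0\in(0,2]$ such that $h(v)\ge c_0(v/w)^{\gamma_0}h(w)$ whenever $0<w\le v\le1$.

This holds whenever $h(v)\asymp|v|^\gamma$ near zero for some $\gamma\in(0,2]$, and logarithmic factors are also allowed. The density may be discontinuous or unbounded.

Define the *resolution* $\ell_m$ by
$$\ell_m=1/J_m,\qquad J_m=\min\{J\in\mathbb N:\ m\,h(J^{-s})\le J\}.\tag{2.1}$$
On an interval of length $\ell$, the trajectory departs from a polynomial by about $\ell^s$. The resolution is the length at which the roughly $m\ell$ observations in the interval can just detect such a departure.

Write $\bar{\boldsymbol\xi}_K=E(\boldsymbol\xi_K\mid D)$ and $V_K=E\{\mathrm{cov}(\boldsymbol\xi_K\mid D)\}$. Let $\mathcal G$ be the conditional law of $X^c$ in $L^2[0,1]$, $\mathcal A_x$ the point mass at $x$, and $\mathcal W_2$ the 2-Wasserstein distance.

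**Theorem 1.** *Suppose that (X1), (X2) and (E1) hold, and fix $K\ge1$. As $m\to\infty$, all eigenvalues of $V_K$ are of exact order $\ell_m^{2r}$, and*
$$E\,\mathcal W_2^2(\mathcal P_K,\mathcal A_{\boldsymbol\xi_K})\asymp\ell_m^{2r},\qquad E\,\mathcal W_2^2(\mathcal G,\mathcal A_{X^c})\asymp\ell_m^{2s}.$$
*If $h(v)\asymp|v|^\gamma$ near zero, these orders are $m^{-\theta}$ and $m^{-2s/(\gamma s+1)}$, where*
$$\theta=\frac{2s+1}{\gamma s+1}.\tag{2.2}$$

For $\gamma=2$ one has $\theta=1$ at every smoothness level. For $\gamma<2$ the rate depends on $s$, and $\theta$ increases to the parametric exponent $2/\gamma$ as $s\to\infty$. For $\gamma=1$ the exponent agrees with that of Reiß and Selk (2017).

Let $I(g)=4\int\{(\sqrt g)'\}^2$ be the Fisher information, with $I(g)=\infty$ if $\sqrt g\notin H^1(\mathbb R)$.

**Corollary 1.** *Under the conditions of Theorem 1, $E\,\mathrm{tr}\,\Sigma_K\asymp m^{-1}$. If $I(g)<\infty$, then $\mathrm{tr}\,V_K\asymp m^{-1}$. If $I(g)=\infty$, then $\mathrm{tr}\,V_K=o(m^{-1})$ and*
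$$E\,\mathcal W_2^2\{\mathcal P_K,N(\tilde{\boldsymbol\xi}_K,\Sigma_K)\}\sim2E\,\mathrm{tr}\,\Sigma_K .$$

In the last case, the Gaussian formula (1.2) is asymptotically as far from the predictive distribution as it is from the true scores.

## 3. Gaussian Limits for Predictive Distributions

For the limiting shape we specialize (X2). Given an integer $r\ge1$ and $a>0$, let
$$X^\circ(t)=\sum_{k=0}^{r-1}\zeta_kt^k+a\int_0^t\frac{(t-y)^{r-1}}{(r-1)!}\,dW(y).\tag{3.1}$$
Here $W$ is Brownian motion and $(\zeta_k)$ is an independent centered Gaussian vector, possibly degenerate.

**(X3)** $X$ is Gaussian, and the laws of $X^c$ and of some process (3.1) on $C[0,1]$ are mutually absolutely continuous.

This implies (X2). By Girsanov's theorem it covers the Ornstein–Uhlenbeck process and all Matérn processes of half-integer smoothness.

**Theorem 2.** *Suppose that (X1), (X3) and (E1) hold. For fixed $K\ge1$,*
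$$E\,\mathcal W_2^2\{\mathcal P_K,\ N(\bar{\boldsymbol\xi}_K,V_K)\}=o(\ell_m^{2r}).$$

By Theorem 1, this error is negligible relative to the spread of $\mathcal P_K$ in every direction. In particular, Gaussian ellipsoids with center $\bar{\boldsymbol\xi}_K$ and covariance $V_K$ have conditional coverage, given the data, that tends in probability to the nominal level. The matrix $V_K$ is non-random, while the center is in general a nonlinear function of the data.

To identify $V_K$, we ask that the errors have a scaling limit.

**(E2)** The errors are i.i.d. with mean zero, finite variance and density $g$. For some $\gamma\in(0,2]$, the finite limit
$$\Psi(\alpha,d)=\lim_{u\downarrow0}u^{-\gamma}\Big\{1-\int\prod_{i=1}^kg(y-ud_i)^{\alpha_i}dy\Big\}$$
exists for all $k\ge2$, $d\in\mathbb R^k$ and positive weights $\alpha_i$ summing to one. Moreover, $\Psi_0=\Psi\{(\frac12,\frac12),(0,1)\}>0$.

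Then $h(v)\sim\Psi_0|v|^\gamma$, so (E1) holds. Examples are in Section 5.

**Theorem 3.** *Suppose that (X1), (X3) and (E2) hold. There is a constant $\kappa\in(0,\infty)$, depending only on $r$, $a$ and $\Psi$, such that for all $j,k\le K$,*
$$m^\theta\,[V_K]_{jk}\to\kappa\int_0^1\phi_j(t)\phi_k(t)f(t)^{-\theta}dt .$$

Under a uniform design, the scores are therefore asymptotically conditionally independent with a common variance, whatever their eigenvalues.

## 4. Predictive Distributions in the Functional Linear Model

Consider a response $Y=\eta+\epsilon_Y$ with predictable part $\eta=\beta_0+\int\beta X^c$ and an independent centered error of variance $\sigma_Y^2$. Let $\mathcal P_\eta$ be the conditional law of $\eta$ given $D$, with mean $\bar\eta$, and let $V_\beta=E\{\mathrm{var}(\eta\mid D)\}$. No truncation of $\beta$ is needed.

**Theorem 4.** *Suppose that (X1) and (E1) hold, and let $\beta\in L^2[0,1]$ be nonzero.*

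*(a) Under (X2), $V_\beta\asymp\ell_m^{2r}$.*

*(b) Under (X3), $E\,\mathcal W_2^2\{\mathcal P_\eta,N(\bar\eta,V_\beta)\}=o(V_\beta)$. If $X^c=X^\circ$ and $\beta$ is bounded, the left side is $O(\ell_m^{1/2}V_\beta)$.*

*(c) Under (X3) and (E2), $m^\theta V_\beta\to\kappa\int\beta^2f^{-\theta}$.*

The population Wasserstein discrepancy of Gajardo et al. (2021), taken without truncation, is $E\,\mathcal W_2^2(\mathcal A_Y,\mathcal P_\eta)=\sigma_Y^2+2V_\beta$. Part (c) gives its leading term beyond $\sigma_Y^2$. If $\beta$ is continuous and does not vanish, Hölder's inequality shows that this term is minimized by the design
$$f\propto|\beta|^{2/(1+\theta)} .$$
The familiar choice $f\propto|\beta|$ is the case $\gamma=2$. Singular errors call for a more even design.

## 5. Illustrations

For errors uniform on $[-b_0,b_0]$, (E2) holds with $\gamma=1$ and $\Psi(\alpha,d)=(\max_id_i-\min_id_i)/(2b_0)$.

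For centered gamma errors with shape $\gamma\in(0,2)$ and unit scale, which include exponential errors, (E2) holds with
$$\Psi(\alpha,d)=c_\gamma\int\Big\{\sum_i\alpha_i(w-d_i)_+^{\gamma-1}-\prod_i(w-d_i)_+^{\alpha_i(\gamma-1)}\Big\}dw .$$
Here $c_\gamma$ is the normalizing constant of the density, and $x_+^c=0$ for $x\le0$. To see this, substitute $y=uw$ and use dominated convergence. The integrand is $O(w^{\gamma-3})$ for large $w$, uniformly in $u\le1$.

The resulting orders of the predictive variance are as follows.

| Errors | Order of $h(v)$, $v\downarrow0$ | Brownian motion | Integrated Brownian motion |
|---|---|---|---|
| $I(g)<\infty$ | $v^2$ | $m^{-1}$ | $m^{-1}$ |
| Triangular | $v^2\log(1/v)$ | $(m\log m)^{-1}$ | $(m\log m)^{-1}$ |
| Uniform, exponential | $v$ | $m^{-4/3}$ | $m^{-8/5}$ |
| Gamma, shape $1/2$ | $v^{1/2}$ | $m^{-8/5}$ | $m^{-16/7}$ |

Theorem 2 applies to every entry, but it fails in finite dimensions. Take $X^c(t)\equiv\xi_1$ with $\mu=0$ and uniform errors. Then $\mathcal P_1$ is a normal law restricted to $[\max_j\tilde X_j-b_0,\ \min_j\tilde X_j+b_0]$. It is asymptotically uniform, and $m$ times its width has a non-degenerate gamma limit.

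## 6. Discussion and Concluding Remarks

For dense data, the Gaussian shape of predictive distributions is far more robust than their root-$m$ width. The error in a score is a sum of about $J_m$ weakly dependent local errors. Each of them reflects the singularity of $g$, while their sum retains it only through its variance. The proof of Theorem 4 also shows that the conditional laws of the trajectory under $X^c$ and $X^\circ$ merge in total variation. The smooth features of $\Gamma$ are thus asymptotically irrelevant for conditioning.

The results are at the population level, with $\mu$, $\Gamma$ and $g$ known. They average over subjects and do not assert coverage for each fixed trajectory. Theorem 1 holds for all real $r>1/2$, whereas the proofs of Theorems 2 and 3 use the Markov property and need integer $r$. The constant $\kappa$ is characterized as a limit, and we do not have a closed form for it.

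# Supplement: Proofs and Auxiliary Results

## 7. Preliminaries and Main Proofs

### 7.1 Notation and cited results

Take $\mu=0$ and $\beta_0=0$. The positive constants $c,C$ do not depend on $m$, which is assumed large. We write $\|\cdot\|$ for the norm of $L^2[0,1]$, $\|\cdot\|_\infty$ for the supremum norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Put
$$J=J_m,\qquad \ell=1/J,\qquad u=\ell^s,\qquad \tau=\ell u,\qquad\text{so that}\quad \ell^{2r}=\ell u^2=J\tau^2 .$$

The function $h$ is even, continuous and positive away from zero, and $\sqrt h$ is subadditive. With $k=\lceil|v|/w\rceil$ we have $h(v)\le k^2h(v/k)$. Hence (E1) gives
$$h(v)\le C(1+|v|/w)^2h(w),\qquad h(w)\le Cw^{\gamma_0}\qquad(v\in\mathbb R,\ 0<w\le1).\tag{7.1}$$
By continuity and positivity, the inequality in (E1) extends to any bounded range of $v$, with another constant. We have $J\to\infty$, and minimality in (2.1) together with (7.1) gives $m\ell h(u)\asymp1$.

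Divide $[0,1]$ into *cells* $\mathcal T_1,\dots,\mathcal T_J$ of length $\ell$. Let $N_j$ be the number of times in $\mathcal T_j$. Call $N=(N_j)$ *regular* if $|N_j-EN_j|\le(EN_j)^{3/4}$ for all $j$. For regular $N$,
$$N_jh(u)\asymp1.\tag{7.2}$$
Given $N$, the times in cell $j$, rescaled to $[0,1]$, are i.i.d. with a density $q_j$ bounded above and away from zero. They are independent across cells.

Since $m\ell\ge cJ^{s\gamma_0}$, Bernstein's inequality shows that $N$ is irregular with probability $O(J^{-A})$ for every $A$. As $X$ is independent of $N$, this event is negligible in all moment bounds below.

We use four known facts.

**(F1)** Let $U,U'$ be centered Gaussian elements of a separable Banach space. Suppose the unit ball of the reproducing kernel space of $U$ is contained in that of $U'$. Then $U'$ has the law of $U+U''$ for an independent centered Gaussian $U''$ (Bogachev, 1998, Section 3.3).

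**(F2)** Let $d^2$ be one minus the Hellinger affinity. For densities $\nu_0\ne\nu_1$ there is a test based on $n$ i.i.d. observations with the following property. If their density is within $d(\nu_0,\nu_1)/4$ of $\nu_i$, the test selects $\nu_{1-i}$ with probability at most $2\exp\{-nd^2(\nu_0,\nu_1)/4\}$ (Birgé, 1983; Le Cam, 1986, Chapter 16).

**(F3)** For independent centered $U_b$ with $S=\sum EU_b^2>0$, the squared $\mathcal W_2$ distance between the law of $\sum U_b$ and $N(0,S)$ is at most $C\sum EU_b^4/S$, with $C$ universal (Rio, 2009).

**(F4)** Consider experiments with a fixed finite parameter set and densities $\nu_{m,i}$. Suppose the Hellinger transforms $\int\prod_i\nu_{m,i}^{\alpha_i}$ converge, for every subset of parameters and all positive weights summing to one. Then the Bayes risk for any fixed prior and estimand under squared loss converges, and its limit is determined by the limiting transforms (Strasser, 1985; Le Cam, 1986).

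### 7.2 Proofs of the results on shrinkage

*Proof of Theorem 1 and Theorem 4(a).* The upper bounds are Lemma 2 below. For the lower bounds we use independent bumps, as in Korostelev and Tsybakov (1993) and Reiß and Selk (2017).

Take a nonzero $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$, and let $\psi_j(t)=u\psi(t/\ell-j+1)$. These functions have disjoint supports. Interpolation between $L^2(\mathbb R)$ and $H^{\lceil r\rceil}(\mathbb R)$ gives $\|\sum z_j\psi_j\|_{H^r}^2\le C\sum z_j^2$. After multiplying $\psi$ by a small constant, (X2) and (F1) allow us to write
$$X=X_0+\sum_j\omega_j\psi_j ,$$
where the $\omega_j$ are i.i.d. standard normal and independent of $X_0$. Given $(X_0,D)$, the $\omega_j$ are independent, because the likelihood factorizes over cells.

Fix $X_0$ and times with regular $N$. By (7.1) and (7.2), the densities of the data in cell $j$ under $\omega_j=z$ and $\omega_j=z+1$ have affinity at least $\{1-Ch(u)\}^{N_j}\ge c$. Their minimum thus has integral at least $c^2/2$. Since $(y-z)^2+(y-z-1)^2\ge1/2$ for all $y$, integration over $z\in[-1,0]$ yields $E\,\mathrm{var}(\omega_j\mid X_0,D)\ge c$. Consequently
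$$V_\beta\ge c\sum_j\Big(\int\beta\psi_j\Big)^2,\qquad E\|X-E(X\mid D)\|^2\ge c\sum_j\|\psi_j\|^2\ge cu^2 .$$

The quadratic forms $(\ell u^2)^{-1}\sum_j(\int\beta\psi_j)^2$ are bounded by $C\|\beta\|^2$. For continuous $\beta$ they converge to $(\int\psi)^2\|\beta\|^2$. They therefore converge uniformly on compact subsets of $L^2$. This gives the lower bounds for $V_\beta$ and $V_K$.

Finally, $E\,\mathcal W_2^2(\mathcal P_K,\mathcal A_{\boldsymbol\xi_K})=2\,\mathrm{tr}\,V_K$ and $E\,\mathcal W_2^2(\mathcal G,\mathcal A_X)=2E\|X-E(X\mid D)\|^2$. If $h(v)\asymp|v|^\gamma$, then $J^{1+\gamma s}\asymp m$. ∎

*Proof of Corollary 1.* We have $m\ell^{2r}\asymp u^2/h(u)$. By Plancherel's identity, together with dominated convergence or Fatou's lemma, $h(u)/u^2\to I(g)/8\in(0,\infty]$. This proves the statements on $V_K$.

The matrix $\Sigma_K$ is the conditional covariance under Gaussian errors of variance $\sigma^2$, so Theorem 1 gives $E\,\mathrm{tr}\,\Sigma_K\asymp m^{-1}$. For any errors,
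$$E\,\mathcal W_2^2\{N(\tilde{\boldsymbol\xi}_K,\Sigma_K),\mathcal A_{\boldsymbol\xi_K}\}=2E\,\mathrm{tr}\,\Sigma_K .$$
The last assertion follows from the triangle inequality. ∎

### 7.3 Proofs of the results on Gaussian limits

For $X=X^\circ$, define the scaled state at the cell boundaries,
$$Z_j=\{\ell^kX^{(k)}(j\ell)/u\}_{0\le k<r},\qquad j=0,\dots,J.$$
Group the cells into $n_L=\lceil J/L\rceil$ consecutive *blocks* $I_b$ of $L$ cells, the last possibly shorter. Let $\mathcal F_L$ be generated by $D$ and the states at all block boundaries. Put
$$U_b=\int_{I_b}\beta\{X-E(X\mid\mathcal F_L)\},\qquad S_b=E(U_b^2\mid\mathcal F_L),\qquad S=\sum_bS_b,\qquad \Delta=E(\eta\mid\mathcal F_L)-\bar\eta .$$
Then $\eta-\bar\eta=\Delta+\sum_bU_b$.

On each block, $X$ is the sum of a function of the two boundary states and a centered Gaussian bridge. By the Markov property, the bridges are independent of each other and of the boundary states. Hence the $U_b$ are independent given $\mathcal F_L$. Moreover, $S_b$ depends only on the bridge, the times and the errors in $I_b$.

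For bounded $\beta$, Lemma 2 applied to $\beta1_{I_b}$ and Lemma 5 give
$$EU_b^4\le CL^2\tau^4,\qquad 0\le V_\beta-ES=E\Delta^2\le Cn_L\tau^2 .\tag{7.3}$$

*Proof of Theorem 4(b).* **Step 1: $X=X^\circ$ and bounded $\beta$.** Take $L=\lceil\sqrt J\,\rceil$. Given the times, the $S_b$ are independent, and the conditional mean of $S_b$ depends only on the times in $I_b$. The variance decomposition and Lemma 6 yield
$$\mathrm{var}(S)\le2\sum_b\mathrm{var}(S_b)\le2\sum_bEU_b^4\le CJ^{3/2}\tau^4 .$$
With (7.3), this gives $E(S-V_\beta)^2\le CJ^{3/2}\tau^4$. Since $V_\beta\asymp J\tau^2$, we obtain
$$\Pr(S<V_\beta/2)\le CJ^{-1/2},\qquad E(\sqrt S-\sqrt{V_\beta})^2\le C\sqrt J\tau^2 .$$

On $\{S\ge V_\beta/2\}$, apply (F3) conditionally on $\mathcal F_L$. On the complement, bound the squared distance in (F3) by $2S\le V_\beta$. The expected squared distance between the conditional law of $\sum U_b$ and $N(0,S)$ is then at most $C\sqrt J\tau^2$. Also $E\Delta^2\le C\sqrt J\tau^2$.

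The triangle inequality bounds the distance of the law of $\eta$ given $\mathcal F_L$ from $N(\bar\eta,V_\beta)$. Convexity of $\mathcal W_2^2$ passes this bound to the law given $D$, so that
$$E\,\mathcal W_2^2\{\mathcal P_\eta,N(\bar\eta,V_\beta)\}\le C\sqrt J\tau^2\le C\ell^{1/2}V_\beta .$$

**Step 2: general $\beta$.** By Lemma 2, replacing $\beta$ by $\beta'$ changes $\eta-\bar\eta$ by at most $C\ell^r\|\beta-\beta'\|$ in $L^2$. This bounds the change in $\sqrt{V_\beta}$, and also the root mean squared $\mathcal W_2$ distance between the two centered conditional laws. Approximation by bounded functions gives the $o(V_\beta)$ statement for $X^\circ$.

**Step 3: general $X$.** Let $\varphi$ be the density of the law of $X$ with respect to that of $X^\circ$. Mark quantities under the latter law by $\circ$. Bayes' formula gives
$$E\|\mathcal G-\mathcal G^\circ\|_{TV}=\tfrac12E^\circ|\varphi-E^\circ(\varphi\mid D)| .$$
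For a bounded Lipschitz function on $L^2[0,1]$ in place of $\varphi$, the right side tends to zero by Lemma 2. Such functions are dense in $L^1$ of the law of $X^\circ$, so it tends to zero for $\varphi$.

The density $\varphi$ does not depend on $m$, so convergence in probability under the reference law carries over to the true law. Let $\Pi_m$ be the conditional law of $(\eta-\bar\eta)/\sqrt{V_\beta^\circ}$. It is centered, and by Lemma 2 its fourth moment has bounded expectation. We have shown that a translate of $\Pi_m$ converges weakly to $N(0,1)$ in probability.

Now consider any sequence of centered laws with bounded fourth moments whose translates converge weakly to $N(0,1)$. Tightness forces the translations to be bounded. Convergence of the first two moments then forces them to vanish, and gives convergence in $\mathcal W_2$. Thus a centered law with fourth moment at most $M$ is $\mathcal W_2$-close to $N(0,1)$ once some translate is weakly close enough, uniformly for each $M$.

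It follows that $\mathcal W_2\{\Pi_m,N(0,1)\}\to0$ in probability. The fourth moment bound gives convergence in mean square. This implies
$$V_\beta/V_\beta^\circ\to1\tag{7.4}$$
and completes the proof. ∎

*Proof of Theorem 2.* Let $\Pi_m$ now be the conditional law of $\ell^{-r}(\boldsymbol\xi_K-\bar{\boldsymbol\xi}_K)$. By Theorems 1 and 4(b), every subsequence has a further subsequence with two properties. First, $\ell^{-2r}V_K$ converges to some $V$. Second, almost surely, the projection of $\Pi_m$ on each rational direction converges in $\mathcal W_2$ to that of $N(0,V)$.

Along it, second moments converge, and the Cramér–Wold device gives $\mathcal W_2\{\Pi_m,N(0,V)\}\to0$ almost surely. The squared distances are uniformly integrable by Lemma 2. ∎

*Proof of Theorem 4(c) and Theorem 3.* By Step 2 and (7.4), we may take $X=X^\circ$ and $\beta$ continuous. Under (E2), $\ell^{2r}\sim(\Psi_0m)^{-\theta}$.

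Fix $L$. By (7.3), $ES_b/(L\tau^2)$ is bounded uniformly in $b$, $m$ and $L$. Lemma 7 and dominated convergence give $ES/\ell^{2r}\to\int\beta^2w_L(f)$. Using (7.3) again,
$$\limsup_{m\to\infty}\Big|\ell^{-2r}V_\beta-\int\beta^2w_L(f)\Big|\le C/L .\tag{7.5}$$

Let $v(n)$ be the expected conditional variance of $\int X$ given $n$ observations at uniform times. For fixed $\rho>0$, repeat the argument with $\lfloor\rho m\rfloor$ uniform times and unchanged cells. All lemmas still apply, since (7.2) holds. This gives
$$\limsup_{m\to\infty}|\ell_m^{-2r}v(\lfloor\rho m\rfloor)-w_L(\rho)|\le C_\rho/L .$$
Hence $\ell_m^{-2r}v(\lfloor\rho m\rfloor)$ as $m\to\infty$, and $w_L(\rho)$ as $L\to\infty$, converge to a common limit $w(\rho)$.

The case $\rho=1$ says that $v(n)\sim w(1)(\Psi_0n)^{-\theta}$, where $w(1)>0$ by Theorem 4(a). Taking $n=\lfloor\rho m\rfloor$ shows that $w(\rho)=w(1)\rho^{-\theta}$. Letting $L\to\infty$ in (7.5) proves Theorem 4(c) with $\kappa=w(1)\Psi_0^{-\theta}$. Theorem 3 follows by polarization. ∎

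## 8. Auxiliary Results and Proofs

Let $\mathbb P$ be the space of polynomials of degree less than $p=\lceil r\rceil$. A $\mathbb P$-valued estimator is *equivariant* if adding the values of any $P\in\mathbb P$ to the observations adds $P$ to the estimator.

**Lemma 1.** *Assume (E1). Let $t_1,\dots,t_n$ be i.i.d. with a known density $q$ on $[0,1]$, where $c\le q\le C$. Suppose $nh(u)\asymp1$ and $u$ is small. There is an equivariant estimator $\hat P$ based on $\{t_i,x(t_i)+\epsilon_i\}_{i\le n}$ such that, for all $x\in C[0,1]$,*
$$(E\|\hat P-x\|_\infty^4)^{1/4}\le Cu\,\Lambda^{2/\gamma_0},\qquad \Lambda=1+\|x\|_\infty/u .$$

*Proof.* We begin with a rough equivariant estimator. From the first half of the sample form $k=\lfloor n/(2p)\rfloor$ groups of $p$ points. Interpolate each group by a polynomial, and let $\tilde P$ be the coefficientwise median.

If a group has smallest spacing $\delta$, its coefficients are at most $C\delta^{1-p}(\|x\|_\infty+\max|\epsilon_i|)$. They exceed $y(1+\|x\|_\infty)$ with probability at most $Cy^{-c}$. Therefore
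$$\Pr\{\|\tilde P\|_\infty>y(1+\|x\|_\infty)\}\le p\,(Cy^{-c})^{k/2},\qquad y\ge1.$$
So $(E\|\tilde P\|_\infty^8)^{1/8}\le C(1+\|x\|_\infty)$. Also, for a constant $B$, we have $\Pr(\|\tilde P\|_\infty>B)\le Ce^{-cn}$ whenever $\|x\|_\infty\le1$.

We refine $\tilde P$ by the tournament of Le Cam and Birgé. Let $\mathcal N$ be a maximal $u$-separated subset of $\{P\in\mathbb P:\|P\|_\infty\le B\}$. Subtract $\tilde P$ from the second half of the sample, and compare all pairs in $\mathcal N$ by the tests (F2). Let $R(P)$ be the largest supremum distance from $P$ to an element that beats it, or zero if there is none. Let $P^*$ minimize $R$ and set $\hat P=\tilde P+P^*$. This estimator is equivariant.

The case $\|x\|_\infty>1$ follows from the moment bound for $\tilde P$. If $\|x\|_\infty\le1$, the event $\|\tilde P\|_\infty>B$ contributes at most $Ce^{-cn}\le Cu$, since $n\ge cu^{-\gamma_0}$.

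Otherwise, condition on $\tilde P$ and choose $P_0\in\mathcal N$ within $u$ of $-\tilde P$. Then $\|x-\tilde P-P_0\|_\infty\le u\Lambda$. The squared Hellinger distance between the laws of one observation is $d^2(x_1,x_2)=\int h(x_1-x_2)q$. By (7.1),
$$nd^2(x-\tilde P,P_0)\le C\Lambda^2 .$$

Suppose $P\in\mathcal N$ has $\|P-P_0\|_\infty=yu$ with $y\ge1$. By Markov's inequality for polynomials, $|P-P_0|\ge yu/2$ on an interval of length at least $c$. Thus (E1) gives $nd^2(P,P_0)\ge cy^{\gamma_0}$. For $y\ge C\Lambda^{2/\gamma_0}$, (F2) shows that $P$ beats $P_0$ with probability at most $2\exp(-cy^{\gamma_0})$.

At most $(2y+1)^p$ elements of $\mathcal N$ lie within $yu$ of $P_0$. Summing over shells gives
$$\Pr\{R(P_0)\ge yu\}\le C\exp(-cy^{\gamma_0}),\qquad y\ge C\Lambda^{2/\gamma_0}.$$
Finally, $\|P^*-P_0\|_\infty\le\max\{R(P^*),R(P_0)\}=R(P_0)$, so $\|\hat P-x\|_\infty\le R(P_0)+u\Lambda$. ∎

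**Lemma 2.** *Assume (X1), (X2) and (E1). For all $\beta\in L^2[0,1]$,*
$$\|\eta-\bar\eta\|_4\le C\ell^r\|\beta\|,\qquad E\|X-E(X\mid D)\|^2\le Cu^2 .$$
*Both bounds also hold conditionally on any regular $N$.*

*Proof.* We add artificial noise to make the cells independent. Write $X_j(t)=X\{(j-1+t)\ell\}$ for $t\in[0,1]$. Let $Q$ be the $L^2$ projection onto $\mathbb P$, and put $R_j=(X_j-QX_j)/u$.

For $\psi\in\mathbb H$, define the rescaled pieces $\psi^{[j]}$ in the same way as $X_j$. The Bramble–Hilbert lemma (Dupont and Scott, 1980) and scaling of the top-order Sobolev seminorm give
$$\sum_j\|(\psi^{[j]}-Q\psi^{[j]})/u\|_{H^r}^2\le C\sum_j|\psi|_{H^r(\mathcal T_j)}^2\le C\|\psi\|_{\mathbb H}^2 .$$
Apply (F1) in $C[0,1]^J$. There is a Gaussian vector $(R_j')$, independent of everything else, such that the $G_j=R_j+R_j'$ are i.i.d. Their law is that of a fixed multiple of a Matérn process with reproducing kernel space $H^r[0,1]$.

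Fix a regular $N$. Add the values of $uR_j'$ to the observations in cell $j$, so that these become noisy values of $QX_j+uG_j$. Apply Lemma 1 to obtain $\hat P_j$, and set $\hat X_j=\hat P_j-uR_j'$.

By equivariance, $X_j-\hat X_j$ depends only on $G_j$ and on the times and errors in cell $j$. These differences are therefore independent. Since $\|G_j\|_\infty$ has all moments, $E\|X_j-\hat X_j\|_\infty^4\le Cu^4$. This proves the second bound.

Let $\hat X$ be assembled from the $\hat X_j$. The variables $e_j=\int_{\mathcal T_j}\beta(X-\hat X)$ are independent, with $\|e_j\|_4\le Cu\ell^{1/2}\|\beta1_{\mathcal T_j}\|$. Hence the estimator $\int\beta\hat X+\sum_jE(e_j\mid N)$ has $L^4$ error at most
$$C\Big(\sum_j\|e_j\|_4^2\Big)^{1/2}\le C\ell^r\|\beta\| .$$
Conditioning on $(R_j')$ in addition to $D$ does not change $\bar\eta$. A conditional expectation has at most twice the $L^4$ error of any estimator based on the same information. The first bound follows. ∎

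In Lemmas 3–5, $X=X^\circ$, conditions (X1) and (E1) hold, and probabilities are conditional on a regular $N$. The constants do not depend on $N$.

Let $M_j$ be the scaled state at the midpoint of cell $j$, and fix the observation times. Let $p_j^-(z,w)$ be the joint density of $M_j$ and the observations in the first half of the cell, given $Z_{j-1}=z$. It is evaluated at $w$ and the observed values. Define $p_j^+(w,z')$ in the same way for $Z_j$ and the second half, given $M_j=w$. Put
$$p_j(z,z')=\int p_j^-(z,w)p_j^+(w,z')\,dw .$$
Almost surely these are convolutions of non-degenerate Gaussian densities with error laws, so they are positive and continuous. Given $D$, the vector $Z=(Z_j)$ is a Markov chain with law proportional to
$$\Pr(Z_0\in dz_0)\prod_{j=1}^Jp_j(z_{j-1},z_j)\,dz_j .\tag{8.1}$$

**Lemma 3.** *There are nonnegative functions $A_j^-$ and $A_j^+$, depending on the data in cell $j$, with $A_j^-(z)A_j^+(z')\le p_j(z,z')$ for all $z,z'$. The ratios*
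$$\varrho_j=A_j^-(Z_{j-1})A_j^+(Z_j)/p_j(Z_{j-1},Z_j)$$
*are independent, and $\Pr(\varrho_j\ge c_1)\ge3/4$ for a constant $c_1>0$.*

*Proof.* Rescale the cell to $[0,1]$ and divide the path by $u$. The rescaled path is the polynomial with initial state $Z_{j-1}$ plus a process $x_j^0$. The $x_j^0$ are i.i.d., with the law of the stochastic integral in (3.1).

**Step 1: construction.** Apply Lemma 1 to the data in the cell, and let $\hat M_j$ be the state of $\hat P/u$ at $1/2$. By equivariance and Lemma 1, $E|\hat M_j-M_j|^4\le C$. Let $\mathcal B_j$ be the unit cube in $\mathbb R^r$ centered at $\hat M_j$.

Define $A_j^-(z)$ as the largest $y$ such that $p_j^-(z,\cdot)\ge y$ on a subset of $\mathcal B_j$ of volume at least $2/3$. Define $3A_j^+(z')$ in the same way from $p_j^+(\cdot,z')$. The two subsets intersect in volume at least $1/3$, so $A_j^-(z)A_j^+(z')\le p_j(z,z')$.

Adding an element of $\mathbb P$ to the path translates the states, the observations and $\mathcal B_j$ consistently, and leaves $\varrho_j$ unchanged. Thus $\varrho_j$ depends only on $x_j^0$ and on the times and errors in cell $j$. This proves independence.

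**Step 2: bounded changes of the midpoint state.** We claim that, for each $R$ and as $\varepsilon\downarrow0$,
$$\Pr\{p_j^-(Z_{j-1},M_j+v)<\varepsilon p_j^-(Z_{j-1},M_j)\}\to0,\qquad \Pr\{p_j^+(M_j+v,Z_j)<\varepsilon p_j^+(M_j,Z_j)\}\to0,\tag{8.2}$$
uniformly in $v\in[-R,R]^r$, $m$, $j$ and $N$.

Let $P_v\in\mathbb P$ have state $v$ at $1/2$. For $\delta<1/2$, let $\psi$ be $P_v$ times a smooth cutoff with values in $[0,1]$. The cutoff equals one near $1/2$ and vanishes outside $[1/2-\delta,1/2+\delta]$.

For the first claim, condition on $Z_{j-1}$ and the rescaled times $t_i$. Let $\mathbf y$ denote the observations in the first half. Consider the laws
$$\nu_0\ \text{of}\ (M_j,\mathbf y),\qquad \nu_1\ \text{of}\ (M_j,\mathbf y+u\psi(\mathbf t)),\qquad \nu_2\ \text{of}\ (M_j-v,\mathbf y).$$
The event in question is $\mathcal E=\{d\nu_2/d\nu_0<\varepsilon\}$, so $\nu_2(\mathcal E)\le\varepsilon$.

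Shifting the path by $\psi$ turns $\nu_2$ into $\nu_1$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give $\nu_1(\mathcal E)\le C_{R,\delta}\sqrt\varepsilon$.

The laws $\nu_0$ and $\nu_1$ differ only by a shift of the errors, so $\|\nu_0-\nu_1\|_{TV}^2\le2\sum_ih\{u\psi(t_i)\}$. By (7.1) and (7.2), the expectation of this sum over the times is at most $C_R\delta$. The probability in (8.2) is therefore at most
$$(2C_R\delta)^{1/2}+C_{R,\delta}\sqrt\varepsilon .$$
Let $\varepsilon\downarrow0$ and then $\delta\downarrow0$.

For the second claim, condition on $M_j=w$, and let $\mathbf y$ denote the observations in the second half. Take $\nu_0$ and $\nu_1$ to be the laws of $(Z_j,\mathbf y)$ and $(Z_j,\mathbf y+u\psi(\mathbf t))$. Take $\nu_2$ to be the law of $(Z_j,\mathbf y)$ when the path starts from $w+v$. Shifting that path by $\psi-P_v$ turns $\nu_2$ into $\nu_1$. This is a Cameron–Martin shift, because its state at $1/2$ is zero. The same bounds apply.

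**Step 3: conclusion.** Choose $R$ so that $\mathcal B_j\subset M_j+[-R,R]^r$ with probability at least $15/16$. By (8.2), Fubini's theorem and Markov's inequality, the following holds for small $\varepsilon$. For each of the two inequalities in (8.2), the set of $v\in[-R,R]^r$ satisfying it has volume at most $1/3$, with probability at least $15/16$. On these three events,
$$\varrho_j\ge\frac{\varepsilon^2}3\,\pi_j(M_j),\qquad \pi_j(w)=\frac{p_j^-(Z_{j-1},w)\,p_j^+(w,Z_j)}{p_j(Z_{j-1},Z_j)} .$$

The function $\pi_j$ is the conditional density of $M_j$ given $Z_{j-1}$, $Z_j$ and the data in the cell. Hence
$$\Pr\{\pi_j(M_j)<\varepsilon,\ M_j\in\hat M_j+[-R,R]^r\}\le\varepsilon(2R)^r ,$$
which is at most $1/16$ for small $\varepsilon$. Take $c_1=\varepsilon^3/3$. ∎

**Lemma 4.** *Let $F$ be a function of $D$ and $(Z_j)_{i\le j\le i'}$. Let $G$ be a function of $D$ and those $Z_j$ with $j\le i-k$ or $j\ge i'+k$, where $k\ge1$. Then*
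$$|E\,\mathrm{cov}(F,G\mid D)|\le Ce^{-ck}\|F\|_4\|G\|_4 .$$

*Proof.* Given $(Z,D)$, draw independent Bernoulli marks $\chi_j$ with success probabilities $\varrho_j$. The law of $(Z,\chi)$ given $D$ is (8.1), with $p_j$ replaced by $A_j^-A_j^+$ if $\chi_j=1$ and by $p_j-A_j^-A_j^+$ otherwise. Let $(Z',\chi')$ be a conditionally independent copy, and put $\mathcal C=\{j:\chi_j=\chi_j'=1\}$.

For $j\in\mathcal C$, the factor of the joint density belonging to cell $j$ is
$$A_j^-(z_{j-1})A_j^+(z_j)A_j^-(z_{j-1}')A_j^+(z_j').$$
Exchanging the two copies at all indices from $j$ onward therefore preserves the joint density. It also preserves $\mathcal C$.

Let $\mathcal E$ be the event that $\mathcal C$ meets both $(i-k,i]$ and $(i',i'+k]$. On $\mathcal E$, perform the exchange at the first element of $\mathcal C$ in each of these ranges. If $i-k<0$, drop the first requirement and exchange the entire copies instead. If $i'+k>J$, drop the second requirement and the second exchange.

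The resulting map preserves the conditional law on $\mathcal E$. It interchanges $F$ and its copy $F'$, and leaves $G$ and $G'$ unchanged. Thus $\mathcal E$ contributes zero to
$$2\,\mathrm{cov}(F,G\mid D)=E\{(F-F')(G-G')\mid D\}.$$
By Hölder's inequality, it remains to show that $\Pr(\mathcal E^c)\le Ce^{-ck}$.

Consider a range of $k$ cells. By Lemma 3 and Hoeffding's inequality, at least $2k/3$ of them have $\varrho_j\ge c_1$, except with probability $e^{-k/72}$. The same holds for the copy, because $(Z',D)$ has the law of $(Z,D)$. When both statements hold, at least $k/3$ cells are favorable for both copies. Hence $\mathcal C$ misses the range with probability at most $2e^{-k/72}+(1-c_1^2)^{k/3}$. ∎

**Lemma 5.** *For bounded $\beta$, $E\Delta^2\le Cn_L\tau^2$, with $C$ independent of $L$.*

*Proof.* Let $\eta_i=\int_{\mathcal T_i}\beta X$, and put
$$e_i=E(\eta_i\mid D,Z)-E(\eta_i\mid D),\qquad \Delta_i=E(e_i\mid\mathcal F_L).$$
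Then $\Delta=\sum_i\Delta_i$, and Lemma 2 gives $\|\Delta_i\|_4\le\|e_i\|_4\le C\tau$. By the Markov property, $e_i$ is a function of $(D,Z_{i-1},Z_i)$. Likewise, $\Delta_i$ is a function of $D$ and the two boundary states of the block containing cell $i$. Both are centered given $D$.

Let $d_i$ be the distance from $\{i-1,i\}$ to the indices of the block boundaries. Lemma 4 gives
$$E\Delta_i^2=E\,\mathrm{cov}(e_i,\Delta_i\mid D)\le C\tau^2e^{-cd_i}.$$
For cells $i,i'$ in blocks $b,b'$, it also gives $|E\Delta_i\Delta_{i'}|\le C\tau^2e^{-c|b-b'|}$, which is trivial when $|b-b'|\le1$. Taking the geometric mean of this bound and the Cauchy–Schwarz bound,
$$|E\Delta_i\Delta_{i'}|\le C\tau^2\exp\{-c(d_i+d_{i'}+|b-b'|)\}.$$
The sum of $e^{-cd_i}$ over one block is bounded. Summation over $i$ and $i'$ proves the lemma. ∎

**Lemma 6.** *Suppose $\Pr(T_1\in I_b)\le1/2$ for all $b$. Let $F_b$ be a square integrable function of those times that fall in $I_b$. Then $\mathrm{var}(\sum_bF_b)\le2\sum_b\mathrm{var}(F_b)$.*

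*Proof.* Let $E_b$ be the projection in $L^2(f)$ onto the functions that are constant outside $I_b$. If $\int\psi f=0$, then
$$\int(E_b\psi)^2f=\int_{I_b}\psi^2f+\frac{(\int_{I_b}\psi f)^2}{1-\Pr(T_1\in I_b)}\le2\int_{I_b}\psi^2f .$$
Thus $\sum_bE_b\le2$ on centered functions.

Each nonconstant component of the Hoeffding decomposition of $L^2(f^{\otimes m})$ is invariant under $E_b^{\otimes m}$. On such a component, $E_b^{\otimes m}$ is dominated by $E_b$ acting on one fixed centered coordinate. Hence $\sum_bE_b^{\otimes m}\le2$ on centered functions of the times.

Center the $F_b$ and put $F=\sum F_b$. Since $F_b=E_b^{\otimes m}F_b$,
$$\|F\|_2^2=\sum_bE(F_b\,E_b^{\otimes m}F)\le\Big(\sum_b\|F_b\|_2^2\Big)^{1/2}\sqrt2\,\|F\|_2 .\qquad∎$$

**Lemma 7.** *Assume (X1) and (E2). Let $X=X^\circ$, let $\beta$ be continuous, and fix $L$. If $b(t)$ is the block containing $t\in(0,1)$, then*
$$ES_{b(t)}/(L\tau^2)\to\beta(t)^2w_L\{f(t)\},$$
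*where the function $w_L$ depends only on $L$, $r$, $a$ and $\Psi$. With $\lfloor\rho m\rfloor$ uniform times and unchanged cells, the limit is $\beta(t)^2w_L(\rho)$.*

*Proof.* Put $\rho=f(t)$ in the first case, and take any sequence of regular count vectors. After rescaling the block to $[0,L]$, its bridge is $ux$, where the law of $x$ does not depend on $m$. Up to $o(1)$, $E(S_{b(t)}\mid N)/\tau^2$ equals $\beta(t)^2$ times the Bayes risk for estimating $\int_0^Lx$ from the noisy values of $ux$. In each cell of the block, $N_ju^\gamma\to\rho/\Psi_0$ and $q_j\to1$ uniformly.

For fixed continuous paths $x_1,\dots,x_k$, the Hellinger transform of this experiment satisfies
$$\prod_{j}\Big[1-\int q_j(y)\Big\{1-\int\prod_ig(z-ux_i(y))^{\alpha_i}dz\Big\}dy\Big]^{N_j}\to\exp\Big[-\frac\rho{\Psi_0}\int_0^L\Psi\{\alpha,(x_i(y))_i\}\,dy\Big],$$
where the $j$th integral in $y$ is over the $j$th rescaled cell.

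To justify dominated convergence, note that for $y_i\ge0$,
$$\sum_i\alpha_iy_i-\prod_iy_i^{\alpha_i}\le C_\alpha\sum_{i,i'}(\sqrt{y_i}-\sqrt{y_{i'}})^2 .$$
Indeed, by homogeneity we may take $\max y_i=1$. The inequality follows from Taylor's formula if $\min y_i\ge1/2$, and otherwise the right side is bounded below. So the expression in braces is at most $C\sum_{i,i'}h\{u(x_i-x_{i'})\}\le Cu^\gamma$. By (F4), the Bayes risk converges for every finitely supported prior.

Now approximate $x$ by a finitely valued function $x^\delta$ of $x$ with $E\|x-x^\delta\|_\infty^2\le\delta^2$. Given $x$, the squared Hellinger distance between the data generated by $x$ and by $x^\delta$ is at most $C_L\|x-x^\delta\|_\infty^\gamma$. The two data sets can therefore be coupled to agree except with probability $O(\delta^{\gamma/2})$, uniformly in $m$.

Truncate the two estimands at a large level, so that estimators may be taken bounded. This changes the root Bayes risks by an arbitrarily small amount, uniformly in $m$ and $\delta\le1$. The coupling then shows that the two Bayes risks differ by a quantity that vanishes as $\delta\downarrow0$, uniformly in $m$.

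Hence the Bayes risk for $x$ converges, and its limit depends only on $L,\rho,r,a$ and $\Psi$. Denote it by $Lw_L(\rho)$. The convergence holds along every sequence of regular $N$, so it persists after averaging over $N$. ∎

## References

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181–237.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* **43**, 2353–2383.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* **34**, 441–463.

Gajardo, A., Dai, X. and Müller, H.-G. (2021). Predictive distributions and the transition from sparse to dense functional data. arXiv:2109.02236.

Ghosal, S., Ghosh, J. K. and Samanta, T. (1995). On convergence of posterior distributions. *Ann. Statist.* **23**, 2145–2152.

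Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43**, 309–318.

Orey, S. (1971). *Lecture Notes on Limit Theorems for Markov Chain Transition Probabilities*. Van Nostrand Reinhold.

Plaskota, L. (1996). *Noisy Information and Computational Complexity*. Cambridge University Press.

Reiß, M. and Schmidt-Hieber, J. (2020a). Posterior contraction rates for support boundary recovery. *Stochastic Process. Appl.* **130**, 6638–6656.

Reiß, M. and Schmidt-Hieber, J. (2020b). Nonparametric Bayesian analysis of the compound Poisson prior for support boundary recovery. *Ann. Statist.* **48**, 1432–1451.

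Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* **23**, 1022–1055.

Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. Henri Poincaré Probab. Stat.* **45**, 802–817.

Ritter, K. (2000). *Average-Case Analysis of Numerical Problems*. Springer.

Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

Strasser, H. (1985). *Mathematical Theory of Statistics*. de Gruyter.

van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.* **152**, 161–166.

van Handel, R. (2009). The stability of conditional Markov processes and Markov chains in random environments. *Ann. Probab.* **37**, 1876–1925.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* **100**, 577–590.
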